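# Learning Equivariant Maps for Predictive Inference under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group symmetry is enough to make a prediction set valid, but its usefulness depends on the equivariant map that scores the data. Dobriban and Yu asked whether this map can be learned. The difficulty is that there is only one dataset, its coordinates can be arbitrarily dependent, and the missing value enters the scores of the observed points. We determine the minimax rate for learning such a map from a library of $N$ conditional quantile rules. Our method has exact coverage under every invariant distribution. Up to approximation error, its distance from the oracle set with exact coverage conditional on all observed data is of order $\sqrt{N/n_{\mathrm{eff}}}$. Here $n_{\mathrm{eff}}$ is given by a semidefinite program that measures how the missing value influences the rules at other locations. No independence, mixing or Markov property is assumed. The dependence on $n_{\mathrm{eff}}$ is optimal for every pattern of influence. The factor $\sqrt N$, in place of the familiar $\sqrt{\log N}$, is unavoidable even for exchangeable data. The main tool is a law of large numbers that holds under arbitrary dependence.

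## 1 Introduction

Distribution-free predictive inference separates validity from accuracy. In conformal prediction, exchangeability guarantees coverage, and a learned score makes the prediction set informative (Vovk et al., 2005). For independent data, the second step is well understood: with a suitable learned score, conformal sets approach those of an oracle who knows the distribution (Lei and Wasserman, 2014).

Dobriban and Yu (2023) extended the first step to any compact group of symmetries and any observation model. Their method, SymmPI, applies to networks, rotationally invariant data and hierarchical samples. It processes the data through an equivariant map, which they design by hand. They close by asking whether this map can be learned.

Symmetry alone, however, gives none of the usual tools of learning theory. There is no independent training sample and no decay of correlations. Moreover, a graph neural network predicts each vertex from the labels of other vertices, so the unknown label is also an input to the training examples. We show that learning is nevertheless possible, and we determine when and how fast. Our contributions are as follows.

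1. We propose **L-SymmPI** (Algorithm 1), which selects among $N$ equivariant maps on the same data used for calibration. Its coverage is exactly $1-\alpha$ under every invariant distribution.

2. We prove an oracle inequality with remainder $15\sqrt{N/n_{\mathrm{eff}}}$ (Theorem 1). The effective sample size $n_{\mathrm{eff}}$ depends on the *influence* of the hidden value on the candidate maps. For message-passing architectures it can be bounded from the architecture alone, whatever the distribution.

3. We prove matching lower bounds (Theorem 3). For every pattern of influence, choosing between two maps costs order $n_{\mathrm{eff}}^{-1/2}$. The same cost is forced by distribution-free validity even when the oracle is known. Thus libraries of a fixed size $N\ge2$ are learnable if and only if $n_{\mathrm{eff}}\to\infty$. Jointly in both parameters, the worst-case rate is $\min\{1,\sqrt{N/n_{\mathrm{eff}}}\}$.

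4. The upper bound rests on a law of large numbers for arbitrary distributions (Theorem 2). It controls an average by the leave-one-out conditional means of its terms, although the conditionally centered average need not concentrate.

5. Under a stronger, collective bound on influence, the same method pays only $\sqrt{\log N}$ (Theorem 5). This covers parametric graph neural networks.

> **Algorithm 1: L-SymmPI**
>
> **Require:** Observed data, score $S$, threshold maps $q_1,\dots,q_N$, level $1-\alpha$.
>
> For each completion $z$ of the observed data:
> 1. Compute $D_{jk}(z)$, the average over the orbit of $z$ of $\big(1\{S\le q_j\}-(1-\alpha)\big)\operatorname{sgn}(q_j-q_k)$.
> 2. Select $\hat\jmath(z)=\arg\min_j\max_k D_{jk}(z)$.
> 3. Keep $z$ if $S-q_{\hat\jmath}$ is below its $(1-\alpha)$-quantile over the orbit, randomizing at ties.
>
> **Return** the completions that were kept.

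Section 2 gives the setting and four running examples, and Section 3 reviews related work. Section 4 presents the method and its guarantees, and Section 5 concludes. Proofs are in Section 6.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\operatorname{sgn}(0)=0$. Inner products in real Hilbert spaces are $(\cdot,\cdot)$, and $\|X\|_2=(\mathbb EX^2)^{1/2}$. The $\beta$-quantile of a distribution with c.d.f. $F$ is $\inf\{x:F(x)\ge\beta\}$, with $\inf\emptyset=\infty$. We fix $\alpha\in(0,1/2]$ and let $x_\alpha\ge0$ be the standard normal $(1-\alpha)$-quantile. Data spaces are standard Borel, and all maps are jointly measurable.

## 2 Preliminaries

### 2.1 Review of Predictive Inference with Symmetries

The complete data $Z\in\mathcal Z$ has distribution $P$. We index the possible locations of the missing value by a probability space $(\mathcal T,\nu)$ of *sites*. Each site $t$ has an observation function $o_t(z)$ and a real score $S_t(z)$. For a family $f=(f_t)$, we write $\langle f\rangle=\int f_t\,d\nu(t)$. We consider two settings.

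- **Group setting.** A compact metrizable group $\mathcal G$ acts on $\mathcal Z$, the distribution $P$ is invariant, and we observe $o(Z)$. We take $\mathcal T=\mathcal G$ with its Haar probability measure, and set $f_g(z)=f(gz)$ for every map $f$.
- **Network setting.** Here $\mathcal T=[n]$ with the uniform measure, and $o_t$ hides all or part of datapoint $t$. The distribution $P$ is arbitrary, and the target is an independent uniform site. If a transitive permutation group preserves $P$ and the maps, a fixed target is equivalent to a uniform one, since it can be moved by a uniform group element.

A possibly randomized prediction set $T$ is described by the probability $\pi_t(z)$ that $z$ belongs to the set built from $o_t(z)$. Its coverage is $\mathbb E\langle\pi\rangle$. We call $T$ *valid* if this is at least $1-\alpha$ for every distribution allowed in the setting. Taking the uniform distribution on an orbit, or a point mass, shows that validity is equivalent to
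$$\langle\pi(z)\rangle\ge1-\alpha\quad\text{for all }z.\tag{1}$$

A *threshold map* is a real family $q_t(z)$ that depends on $z$ only through $o_t(z)$. Its conditional coverage errors are
$$\varepsilon_p(q)=\Big(\int\mathbb E\,\big|P(S_t\le q_t\mid o_t)-(1-\alpha)\big|^p\,d\nu(t)\Big)^{1/p},\qquad p=1,2.$$
An *oracle* is a threshold map $q^*$ with $\varepsilon_1(q^*)=0$. Whenever we discuss accuracy we assume that one exists, as it does when the score has a continuous conditional distribution.

Let $T^*=\{S\le q^*\}$ and $c_t^*=1\{S_t\le q_t^*\}$. The *risk* of $T$ is
$$R(T)=P(Z\in T\,\triangle\,T^*)=\mathbb E\langle|\pi-c^*|\rangle.$$
It bounds the conditional coverage error given everything observed:
$$\mathbb E\,\big|P(Z\in T\mid\text{observed data})-(1-\alpha)\big|\le R(T).$$
If the hidden value has conditional density at least $a$ with respect to a measure $\lambda$, the risk also controls size, since $\mathbb E\lambda(T\triangle T^*)\le R(T)/a$. Threshold sets are nested given the observation, so the set $\{S\le q\}$ has risk exactly $\varepsilon_1(q)$.

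### 2.2 Influence and Effective Sample Size

Let $Z^s$ be a conditionally independent copy of $Z$ given $o_s(Z)$. Thus $Z^s$ redraws whatever is hidden at $s$. A *kernel* is a symmetric function $\rho:\mathcal T^2\to[0,1]$ with $\rho(t,t)=1$. For a *library* of threshold maps $q_1,\dots,q_N$, define
$$c_{j,t}=1\{S_t\le q_{j,t}\},\qquad\sigma_{jk,t}=\operatorname{sgn}(q_{j,t}-q_{k,t}).$$

**Definition 1 (Influence).** A family $f$ has *influence at most* $\rho$ if $P\big(f_t(Z)\ne f_t(Z^s)\big)\le\rho(s,t)$ for all $s,t$. A library has influence at most $\rho$ if each $c_j$ and each $\sigma_{jk}$ does.

If the score and thresholds at $t$ never read what is hidden at $s$, then the influence of $s$ on $t$ is zero under every distribution. The data at $s$ and $t$ may still be perfectly dependent.

**Definition 2 (Effective sample size).** Let
$$\kappa(\rho)=\sup\Big\{\Big\|\int u_t\,d\nu(t)\Big\|:\ |(u_s,u_t)|\le\rho(s,t)\text{ for all }s,t\Big\},$$
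where $u$ ranges over measurable maps into separable Hilbert spaces. We set $n_{\mathrm{eff}}=\kappa(\rho)^{-2}$.

For finitely many sites, $\kappa^2$ is the value of a semidefinite program in the Gram matrix of $u$, and $1\le n_{\mathrm{eff}}\le n$. Expanding the square gives
$$1/n_{\mathrm{eff}}\le\iint\rho\,d\nu\,d\nu.\tag{2}$$
Section 4.4 shows that (2) can be loose by a factor of order $n$.

### 2.3 Examples

- **Setting (a): Exchangeable data.** The group is $\mathrm S_n$. The threshold for one point may use all other points, as in pooling or attention architectures.
- **Setting (b): Network-structured data.** One vertex is hidden. The score and thresholds at $t$ read only $t$ and its neighbors in a graph $\Gamma$. For message passing of depth $r$, the graph $\Gamma$ joins vertices at distance at most $r$ in the underlying network.
- **Setting (c): Rotationally invariant data.** The data is an isotropic field on the unit sphere in $\mathbb R^d$. A cap of radius $r$ is hidden, and the maps read the concentric cap of radius $2r$.
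- **Setting (d): Two-layer hierarchical data.** There are $K$ exchangeable branches, each with $M$ exchangeable leaves, and one leaf is hidden.

## 3 Related Works

Our calibration step is the randomized SymmPI set of Dobriban and Yu (2023), applied to a score of the type used in conformalized quantile regression (Romano et al., 2019). The closest subsequent work is Shen and Yu (2026). Extending Gibbs et al. (2025), they fit a quantile regression along the orbit and bound coverage errors weighted by functions from a chosen class. Our criterion, the distance to the fully conditional oracle, controls all bounded weights at once, and we determine its minimax rate. Some approximation error must appear in any such bound, given the impossibility results of Barber et al. (2021).

Min et al. (2026) study weighted conformal prediction under finite group actions, and Bousias et al. (2026) use symmetry with pre-trained models. Huang et al. (2023) treat networks with a random target, and Lunde et al. (2026) treat jointly exchangeable arrays. Preserving coverage by making model selection symmetric in the test point appears in Liang et al. (2024). Our selection rule is a minimum-distance tournament in the style of Yatracos (1985).

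Learning from one dependent sample usually relies on a restriction of the distribution. Examples are a Markov or Ising model (Besag, 1974; Chatterjee, 2007; Dagan et al., 2021), weak dependence (London et al., 2013; Dagan et al., 2019), and a dependency graph or hypergraph (Janson, 2004; Wang et al., 2014). Universal denoising is an exception: it competes with sliding-window rules on arbitrary signals, but assumes independent noise from a known channel (Weissman et al., 2005).

For zero-one kernels, Definition 2 reduces to a geometric quantity that goes back to Lovász; see Lovász (1979) and Balla et al. (2020). The condition in Theorem 5 is related to the collective stability of London et al. (2013), and its proof adapts the stability argument of Bassily et al. (2016).

## 4 L-SymmPI: Predictive Inference with Learned Maps

### 4.1 Constructing Prediction Regions

A threshold that is too high overcovers where it exceeds the oracle, and one that is too low undercovers where it falls short. This suggests comparing candidates through
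$$D_{jk}(z)=\big\langle(c_j-(1-\alpha))\,\sigma_{jk}\big\rangle.$$
For every $z$, these statistics satisfy
$$D_{jk}+D_{kj}=\langle(c_j-c_k)\sigma_{jk}\rangle=\langle|c_j-c_k|\rangle.\tag{3}$$

Let $\hat\jmath(z)$ be the smallest minimizer of $\max_kD_{jk}(z)$. Put $r_t=S_t-q_{\hat\jmath,t}$, and let $\zeta(z)$ be the $(1-\alpha)$-quantile of $r_t(z)$ under $t\sim\nu$. The L-SymmPI set $\hat T$ has inclusion probabilities
$$\pi_t(z)=1\{r_t<\zeta\}+\Delta(z)\,1\{r_t=\zeta\},\tag{4}$$
where $\Delta(z)\in[0,1]$ is the smallest number for which $\langle\pi(z)\rangle=1-\alpha$.

In the group setting, $\hat\jmath$ is invariant. Hence $V(z)=(z,\hat\jmath(z))$ is equivariant, and $\hat T$ is the randomized SymmPI set for this learned map, with test function $\psi(z,j)=S(z)-q_j(z)$. For two-sided prediction, one can apply the method to each tail at level $\alpha/2$ and intersect the sets.

### 4.2 Theoretical Properties

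#### 4.2.1 Coverage and Accuracy Guarantee

**Theorem 1 (Exact coverage and oracle inequality).** *In both settings, $\hat T$ has coverage exactly $1-\alpha$ for every library and every allowed distribution.*

*Suppose further that the library has influence at most $\rho$. Let $\tilde q$ be any threshold map such that $1\{S_t\le\tilde q_t\}$ has influence at most $\rho$. Then*
$$R(\hat T)\le6\min_j\varepsilon_1(q_j)+10\sqrt N\,\varepsilon_2(\tilde q)+15\sqrt{N/n_{\mathrm{eff}}}.\tag{5}$$
*In particular, $R(\hat T)\le15\sqrt{N/n_{\mathrm{eff}}}$ if the library contains an oracle.*

Any member of the library can serve as $\tilde q$, so (5) requires nothing of the oracle. If the oracle itself has influence at most $\rho$, the middle term vanishes. The method does not need to know $\rho$. The proof, in Section 6.2, uses the following result.

**Theorem 2 (Law of large numbers under arbitrary dependence).** *Let $P$ be any distribution, and let $\phi_t(Z)$ be uniformly bounded. Suppose that, for some $A>0$,*
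$$C(s,t):=\mathbb E\operatorname{Cov}(\phi_s,\phi_t\mid o_s)+\mathbb E\operatorname{Cov}(\phi_s,\phi_t\mid o_t)$$
*satisfies $|C(s,t)|\le A^2\rho(s,t)$ for all $s,t$. Then*
$$\|\langle\phi\rangle\|_2\le\int\big\|\mathbb E[\phi_t\mid o_t]\big\|_2\,d\nu(t)+\frac A{\sqrt{n_{\mathrm{eff}}}}.$$
*If $|\phi_t|\le1$ and $\phi$ has influence at most $a\rho$, one can take $A=2\sqrt a$.*

This theorem cannot be proved by centering each term and bounding the centered average. To see why, let $n=2m+1$, let $Z$ be uniform on the binary vectors with $m$ or $m+1$ ones, and let $\phi_t=Z_t$. Distinct sites have no influence on each other, so $n_{\mathrm{eff}}=n$. Yet the average of $Z_t-\mathbb E[Z_t\mid Z_{-t}]$ always has absolute value $(m+1)/(2n)>1/4$.

#### 4.2.2 Optimality

We call a kernel *admissible* if it is any kernel in the network setting, or if, in the group setting, it has the form $\rho(g,h)=\rho_0(gh^{-1})$ with $\rho_0=1$ on a neighborhood of the identity.

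**Theorem 3 (Lower bounds).** *Let $a_\alpha=e^{-x_\alpha^2}/64$. For every admissible kernel $\rho$, there are Gaussian distributions $P_0,P_1$ allowed in the setting, with oracles $q_0,q_1$, such that the library $\{q_0,q_1\}$ has influence at most $\rho$ under both, and:*

*(a) every valid set has risk at least $a_\alpha/\sqrt{n_{\mathrm{eff}}}$ under $P_0$;*

*(b) every set, valid or not, has risk at least $a_\alpha/\sqrt{n_{\mathrm{eff}}}$ under $P_0$ or $P_1$.*

*In the network setting, $Z\in\mathbb R^n$, the score is the hidden coordinate, the thresholds are affine, and the construction is invariant under all permutations preserving $\rho$. Moreover:*

*(c) For every $N\ge4$ and $m\ge1$, there are a kernel with $n_{\mathrm{eff}}\ge m$ and at most $N$ exchangeable distributions with the following properties. Their oracles form a library with influence at most this kernel under each of them. Every set has risk at least $(\alpha/9)\min\{1,\sqrt{N/m}\}$ under one of them.*

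To summarize, define the minimax risk
$$\mathfrak M(\rho,N)=\sup\ \inf_{T\text{ valid}}\ \sup_PR(T).$$
The outer supremum is over data spaces, observation functions, scores and libraries of size at most $N$. The inner one is over allowed distributions under which the library contains an oracle and has influence at most $\rho$.

**Corollary 4 (Minimax rate).** *For every admissible $\rho$ and every $N\ge2$,*
$$a_\alpha\,n_{\mathrm{eff}}^{-1/2}\le\mathfrak M(\rho,N)\le15\sqrt N\,n_{\mathrm{eff}}^{-1/2}.$$
*For all $N\ge2$ and $m\ge1$, up to constants depending only on $\alpha$,*
$$\sup_{\rho:\ n_{\mathrm{eff}}\ge m}\mathfrak M(\rho,N)\asymp\min\{1,\sqrt{N/m}\}.$$

The corollary combines Theorems 1 and 3. For $N=2,3$, its second claim uses part (b) with the identity kernel on $\lceil m\rceil$ sites.

#### 4.2.3 Extension: Large Libraries and Intervals

In Theorem 3(c), each candidate is rarely sensitive to a hidden value, but which candidate is sensitive depends on the data. Excluding this restores the logarithm. Define the *collective influence*
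$$\delta=\int\mathbb E\Big[\max_{j,k}\ \nu\big\{t:(c_{j,t},\sigma_{jk,t})(Z)\ne(c_{j,t},\sigma_{jk,t})(Z^s)\big\}\Big]\,d\nu(s).$$

**Theorem 5 (Large libraries).** *For every library and every allowed distribution,*
$$R(\hat T)\le6\min_j\varepsilon_1(q_j)+15\sqrt{\delta\log(N+1)}.\tag{6}$$

Like a full conformal set, $\hat T$ need not be an interval in the score, and the risk ignores parts of $\hat T$ with conditional probability zero. For local maps both issues can be removed. Let $\bar T=\{S\le h\}$, where $h$ is the supremum of the score over all completions with positive inclusion probability in (4). This threshold set contains $\hat T$, so it is valid.

**Proposition 6 (Interval version).** *Suppose that whenever $o_t(z)=o_t(z')$, the scores and thresholds of $z$ and $z'$ agree outside a set of sites of measure at most $\delta_0$. Suppose also that, almost surely, for each $k$ the distribution of $S_t-q_{k,t}$ under $t\sim\nu$ has no atom larger than $\delta_0$. If $B$ is the right side of (5) or (6), then*
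$$R(\bar T)\le(N+1)B+10N\delta_0.$$

On a graph of maximum degree $d$ we can take $\delta_0=(d+1)/n$. Thus for fixed $N$, in the absence of ties, intervals attain the optimal rate whenever $d=O(\sqrt n)$.

### 4.3 Computational Considerations

With $n$ sites, evaluating (4) for one completion takes $O(N^2n+n\log n)$ operations once the maps have been evaluated. The semidefinite program is needed only to report the guarantee. In the network setting, no automorphism group has to be computed. The search over completions is the same as in full conformal prediction.

### 4.4 Examples Revisited

A simple criterion handles maps that read all the data. Suppose that redrawing at $s$ moves each of $S_t-q_{j,t}$ and $q_{j,t}-q_{k,t}$, $j\ne k$, by at most $\ell(s,t)$, and that these differences have densities bounded by $L$. A difference can change sign only if it lies within $\ell(s,t)$ of zero. The influence is therefore at most $2L\ell(s,t)$.

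**Setting (a): Exchangeable data.** If $\rho=O(1/n)$ off the diagonal, as for Lipschitz pooling of bounded features under the criterion above, then (2) gives $n_{\mathrm{eff}}\asymp n$. For unrestricted equivariant maps, $\rho\equiv1$ and $n_{\mathrm{eff}}=1$. By Theorem 3(b), even full exchangeability does not then allow a consistent choice between two maps.

**Setting (b): Network-structured data.** Let $\rho(s,t)=1$ if $s,t$ are equal or adjacent in $\Gamma$, and zero otherwise. This kernel bounds the influence under every distribution. The number $n\kappa$ is the largest length of a sum of unit vectors that are orthogonal at non-adjacent vertices, since shorter vectors can be padded in new directions.

Let $\vartheta$ be the Lovász number and $\bar\Gamma$ the complement graph. Balla et al. (2020, Claim 2) show that this length lies between $n/\sqrt{\vartheta(\Gamma)}$ and $\sqrt{n\vartheta(\bar\Gamma)}$. For vertex-transitive graphs, $\vartheta(\Gamma)\vartheta(\bar\Gamma)=n$ (Lovász, 1979, Theorem 8), so $n_{\mathrm{eff}}=\vartheta(\Gamma)$.

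Thus $n_{\mathrm{eff}}$ equals $2$ for two equal disjoint cliques, $\sqrt n$ for a Paley graph, and $n/2$ for the balanced complete bipartite graph. In all three, the hidden value enters about half of the scores. Average influence therefore does not determine learnability.

For a parametric network, take the library to be a $1/n$-net of the class in the supremum norm. Suppose that the net has size $n^{O(p)}$, as for $p$ bounded Lipschitz parameters, and that the conditional density of the score is bounded. If $\Gamma$ has maximum degree $d\ge1$, then $\delta\le(d+1)/n$. Theorem 5 gives risk at most six times the best error in the class, plus $O(\sqrt{pd\log n/n})$.

**Setting (c): Rotationally invariant data.** Take $\rho=1$ when the two cap centers are within distance $3r$, and zero otherwise. Then $n_{\mathrm{eff}}\asymp r^{1-d}$ for small $r$. The lower bound is (2). For the upper bound, take $u_t$ to be the normalized indicator of the cap of radius $3r/2$. The field may have correlations of any range.

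**Setting (d): Two-layer hierarchical data.** If the maps use their own branch in an arbitrary way and ignore the others, then $n_{\mathrm{eff}}=K$. Suppose instead that they use other leaves through branch means and the grand mean, with influence $O(1/M)$ within a branch and $O(1/(KM))$ across branches. Then $n_{\mathrm{eff}}\asymp KM$. Every leaf counts as a full observation, however strong the dependence within branches.

## 5 Conclusion and Discussion

Equivariant maps can be learned from one partially observed dataset while keeping exact coverage. The optimal rate is set by the influence of the hidden value on the candidates, and weak dependence of the data is not needed.

Three questions remain open. First, Corollary 4 gives the dependence on $N$ for the worst kernel, but not for each fixed kernel. Second, our candidates are thresholds for a common score, and learning the shape of a multivariate region would need a replacement for (3). Third, Proposition 6 requires local maps, and we do not know whether intervals attain the optimal rate for every kernel.

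## References

- Arveson, W. (1998). Subalgebras of C\*-algebras III: Multivariable operator theory. *Acta Mathematica*.
- Balla, I., Letzter, S., and Sudakov, B. (2020). Orthonormal representations of $H$-free graphs. *Discrete & Computational Geometry*. arXiv:1905.01539.
- Barber, R. F., Candès, E., Ramdas, A., and Tibshirani, R. (2021). The limits of distribution-free conditional predictive inference. *Information and Inference*.
- Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U., and Ullman, J. (2016). Algorithmic stability for adaptive data analysis. *STOC*.
- Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *JRSS B*.
- Bousias, N., Lindemann, L., and Pappas, G. (2026). eCP: Equivariant conformal prediction with pre-trained models. arXiv:2602.03986.
- Chatterjee, S. (2007). Estimation in spin glasses: A first step. *Annals of Statistics*.
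- Dagan, Y., Daskalakis, C., Dikkala, N., and Jayanti, S. (2019). Learning from weakly dependent data under Dobrushin's condition. arXiv:1906.09247.
- Dagan, Y., Daskalakis, C., Dikkala, N., and Kandiros, A. V. (2021). Learning Ising models from one or multiple samples. *STOC*. arXiv:2004.09370.
- Dobriban, E. and Yu, M. (2023). SymmPI: Predictive inference for data with group symmetries. arXiv:2312.16160.
- Gibbs, I., Cherian, J., and Candès, E. (2025). Conformal prediction with conditional guarantees. *JRSS B*.
- Huang, K., Jin, Y., Candès, E., and Leskovec, J. (2023). Uncertainty quantification over graph with conformalized graph neural networks. *NeurIPS*.
- Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*.
- Lei, J. and Wasserman, L. (2014). Distribution-free prediction bands for non-parametric regression. *JRSS B*.
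- Liang, R., Zhu, W., and Barber, R. F. (2024). Conformal prediction after efficiency-oriented model selection. arXiv preprint.
- London, B., Huang, B., Taskar, B., and Getoor, L. (2013). Collective stability in structured prediction: Generalization from one example. *ICML*.
- Lovász, L. (1979). On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*.
- Lunde, R., Yang, M., Levina, E., and Zhu, J. (2026). Conformal prediction for dyadic regression under complex missingness. arXiv:2606.11136.
- Min, Y., Peng, L., and Zou, C. (2026). A unified theory of conditional coverage in conformal prediction with applications. arXiv:2605.11602.
- Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika*.
- Romano, Y., Patterson, E., and Candès, E. (2019). Conformalized quantile regression. *NeurIPS*.
- Shen, Y. and Yu, M. (2026). Conditional predictive inference for general structured data with group symmetries. arXiv:2605.17934.
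- Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Wang, Y., Ramon, J., and Guo, Z.-C. (2014). Learning from networked examples. arXiv:1405.2600.
- Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S., and Weinberger, M. (2005). Universal discrete denoising: Known channel. *IEEE Transactions on Information Theory*.
- Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*.

## 6 Proofs

### 6.1 Proof of Theorem 2

We turn the variables $\phi_t$ into vectors that are feasible in Definition 2. Work in $L^2(P)$, and write $b_t=\mathbb E[\phi_t\mid o_t]$ and $e_t=\phi_t-b_t$. Since $(e_s,\phi_t)=\mathbb E\operatorname{Cov}(\phi_s,\phi_t\mid o_s)$,
$$C(s,t)=(e_s,\phi_t)+(\phi_s,e_t)=(\phi_s,\phi_t)+(e_s,e_t)-(b_s,b_t).\tag{7}$$

We may assume $\langle\phi\rangle\ne0$. Let $v=\langle\phi\rangle/\|\langle\phi\rangle\|_2$ and $m_t=(v,\phi_t)$, so that $\|\langle\phi\rangle\|_2=\int m_t\,d\nu$. Let $E=\{t:m_t>\|b_t\|\}$. For $t\in E$, the vector $x_t=b_t/m_t$ has norm less than one. Its tensor powers define the feature map of the Drury–Arveson kernel (Arveson, 1998):
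$$F_t=\bigoplus_{l\ge0}x_t^{\otimes l},\qquad(F_s,F_t)=\frac1{1-(x_s,x_t)}.$$

For $t\in E$, set
$$w_t=m_t\oplus\Big(\big[(\phi_t-m_tv)\oplus e_t\big]\otimes F_t\Big),$$
whose first coordinate is the scalar $m_t$. We have $(\phi_s-m_sv,\phi_t-m_tv)=(\phi_s,\phi_t)-m_sm_t$ and $m_sm_t(x_s,x_t)=(b_s,b_t)$. Hence (7) gives
$$(w_s,w_t)=m_sm_t+\frac{(\phi_s,\phi_t)-m_sm_t+(e_s,e_t)}{1-(x_s,x_t)}=\frac{C(s,t)}{1-(x_s,x_t)}.$$

Let $u_t=A^{-1}\sqrt{1-\|x_t\|^2}\,w_t$ on $E$, and $u_t=0$ elsewhere. Since
$$\sqrt{(1-\|x_s\|^2)(1-\|x_t\|^2)}\le1-\|x_s\|\|x_t\|\le1-(x_s,x_t),$$
we obtain $|(u_s,u_t)|\le|C(s,t)|/A^2\le\rho(s,t)$. So $u$ is feasible.

On $E$, the first coordinate of $Au_t$ is $\sqrt{m_t^2-\|b_t\|^2}\ge m_t-\|b_t\|$. Therefore
$$A\kappa(\rho)\ge\int_E(m_t-\|b_t\|)\,d\nu\ge\int(m_t-\|b_t\|)\,d\nu,$$
which is the claimed inequality.

For the last statement, use
$$\mathbb E\operatorname{Cov}(\phi_s,\phi_t\mid o_s)=\tfrac12\,\mathbb E\big[(\phi_s(Z)-\phi_s(Z^s))(\phi_t(Z)-\phi_t(Z^s))\big].$$
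This is at most $2a\rho(s,t)$ in absolute value, so $|C|\le4a\rho$. ∎

### 6.2 Proof of Theorem 1

In the group setting, right invariance of the Haar measure makes $D_{jk}$, $\hat\jmath$, $\zeta$ and $\Delta$ invariant. Thus $\pi_g(z)=\pi_e(gz)$, where $e$ is the identity, as required. In both settings, the coverage is $\mathbb E\langle\pi\rangle=1-\alpha$.

Fix $j$ minimizing $\varepsilon_1(q_j)$, and define
$$W=\max\Big\{|\langle c_j\rangle-(1-\alpha)|,\ \max_kD_{jk}\Big\}.$$
By (3) and the choice of $\hat\jmath$,
$$\langle|c_{\hat\jmath}-c_j|\rangle\le\max_kD_{\hat\jmath k}+\max_kD_{jk}\le2W.$$

Recall that $c_{\hat\jmath,t}=1\{r_t\le0\}$. If $\zeta>0$, then $\pi_t\ge c_{\hat\jmath,t}$ for all $t$. If $\zeta\le0$, the reverse inequality holds for all $t$. In either case,
$$\langle|\pi-c_{\hat\jmath}|\rangle=|1-\alpha-\langle c_{\hat\jmath}\rangle|\le3W.$$
Consequently,
$$\langle|\pi-c_j|\rangle\le5W,\qquad R(\hat T)\le\varepsilon_1(q_j)+5\,\mathbb EW.\tag{8}$$

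Let $\tilde c_t=1\{S_t\le\tilde q_t\}$. Let $\sigma$ range over the $N$ families consisting of $\sigma_{jk}$ for $k\ne j$ and the constant $1$. With $\phi^\sigma=(\tilde c-(1-\alpha))\sigma$,
$$W\le\langle|c_j-\tilde c|\rangle+\max_\sigma|\langle\phi^\sigma\rangle|.$$
The first term has expectation at most $\varepsilon_1(q_j)+\varepsilon_1(\tilde q)$, by comparing both indicators with $c^*$.

Each $\phi^\sigma$ is bounded by one and has influence at most $2\rho$. Since $\sigma_t$ is a function of $o_t$, we also have $\int\|\mathbb E[\phi_t^\sigma\mid o_t]\|_2\,d\nu\le\varepsilon_2(\tilde q)$. Apply Theorem 2, and bound the maximum by the root of the sum of squares:
$$\mathbb EW\le\varepsilon_1(q_j)+\varepsilon_1(\tilde q)+\sqrt N\big(\varepsilon_2(\tilde q)+\sqrt8\,\kappa(\rho)\big).$$
Substituting in (8) proves (5), because $\varepsilon_1\le\varepsilon_2$ and $5\sqrt8<15$. ∎

### 6.3 Proof of Theorem 3, Parts (a) and (b)

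We first construct $P_0,P_1$, random variables $Y_t,\Xi$, and numbers $m_t\in[0,1]$ and $Q(s,t)$ with four properties.

1. Under $P_\theta$, the variables $Y_t,\Xi$ are jointly Gaussian with unit variances and means $\theta m_t$ and $\theta$. Moreover, $\operatorname{Cov}(Y_t,\Xi)=m_t$ and $dP_1/dP_0=e^{\Xi-1/2}$.
2. $Y_s$ is independent of $o_s$, and $Y_t-Q(s,t)Y_s$ is almost surely a function of $o_s$. Moreover, $|Q|\le\rho$.
3. $S_t-Y_t$ is a function of $o_t$.
4. $\langle m\rangle\ge\kappa/\sqrt2$.

**Network setting.** Maximize $\mathbf1^\top Q\mathbf1$ over symmetric matrices with unit diagonal, $Q\succeq I/2$ and $|Q|\le\rho$ entrywise. Halving a Gram matrix that is feasible in Definition 2, and raising its diagonal to one, gives such a matrix. So the maximum is at least $n^2\kappa^2/2$.

By averaging, choose a maximizer invariant under the permutations that preserve $\rho$. Changing the sign of row and column $t$ preserves feasibility, so maximality gives $\sum_{s\ne t}Q_{st}\ge0$. Set
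$$m=\frac{Q\mathbf1}{\sqrt{\mathbf1^\top Q\mathbf1}},\quad P_\theta=\mathcal N(\theta Q^{-1}m,Q^{-1}),\quad Y=QZ,\quad\Xi=m^\top Z,$$
with $o_t(z)=z_{-t}$ and $S_t=Z_t$. The four properties follow from $\operatorname{Cov}(Y)=Q$, $\operatorname{Cov}(Y,Z)=I$ and $m^\top Q^{-1}m=1$.

**Group setting.** Choose a feasible $v:\mathcal G\to H_0$ with $\|\int v\,d\nu\|\ge\kappa/\sqrt2$. Choose a neighborhood $O$ of the identity with $\rho_0=1$ on $OO^{-1}$. Let $\mathcal G$ act on $H=L^2(\mathcal G;H_0\oplus\mathbb R)$ by $(gF)(h)=F(g^{-1}h)$. Define $u\in H$ by $u(h)=v_h\oplus a1_O(h)$, where $a\ge0$ makes $\|u\|=1$.

Put $u_g=g^{-1}u$ and $Q(g,g')=(u_g,u_{g'})$. If $gg'^{-1}\notin OO^{-1}$, then $Q(g,g')=\int(v_{gh},v_{g'h})\,d\nu(h)$, which is bounded in absolute value by $\rho(g,g')$. Otherwise $\rho(g,g')=1$. Thus $|Q|\le\rho$.

Let $w\in H$ be the constant function of norm one in the direction $\int u\,d\nu$. It is invariant, and $m_g:=(u_g,w)\ge\kappa/\sqrt2$.

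By the Peter–Weyl theorem, $H$ is a countable orthogonal sum of finite-dimensional invariant subspaces. Let $\mathcal Z$ be their product. Under $P_\theta$, let $Z$ be $\theta w$ plus independent standard Gaussian vectors in these subspaces. Both distributions are invariant.

For $F\in H$, let $(F,z)$ be the sum of the blockwise inner products if it converges, and zero otherwise. It converges almost surely. Take $S(z)=(u,z)$ and $o(z)=z-S(z)u$. Then $o_g(z)$ is equivalent to $z-(u_g,z)u_g$, and the four properties hold with $Y_g=(u_g,Z)$ and $\Xi=(w,Z)$.

**The library and its influence.** In both settings, let $q_{\theta,t}=S_t-Y_t+x_\alpha+\theta m_t$. Then $c_{\theta,t}=1\{Y_t\le x_\alpha+\theta m_t\}$, so $q_\theta$ is an oracle for $P_\theta$. The sign of $q_1-q_0$ is not random.

Let $\varphi_r$ be the standard bivariate normal density with correlation $r$. Plackett's identity (1954) states that the derivative in $r$ of the corresponding c.d.f. at $(x,y)$ is $\varphi_r(x,y)$. By property 2, $Y_t(Z)$ and $Y_t(Z^s)$ are jointly Gaussian with correlation $1-Q^2$, where $Q=Q(s,t)$. For any centered threshold $x$, they fall on opposite sides of it with probability
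$$2\int_{1-Q^2}^1\varphi_r(x,x)\,dr\le\frac1\pi\int_{1-Q^2}^1\frac{dr}{\sqrt{1-r}}=\frac{2|Q|}\pi\le\rho(s,t).$$
So the library has influence at most $\rho$.

**Part (a).** For a valid set, (1) gives, under $P_0$,
$$R(T)\ge\mathbb E\big[(1-\alpha-\langle c_0\rangle)1\{\Xi>0\}\big]=\int\operatorname{Cov}\big(1\{Y_t>x_\alpha\},1\{\Xi>0\}\big)\,d\nu.$$
By Plackett's identity, the covariance is $\int_0^{m_t}\varphi_r(x_\alpha,0)\,dr$. For $r\le m_t/\sqrt2$, the integrand is at least $e^{-x_\alpha^2}/(2\pi)$. Property 4 then gives $R(T)\ge e^{-x_\alpha^2}\kappa/(4\pi)\ge a_\alpha\kappa$.

**Part (b).** By the triangle inequality, the sum of the two risks is at least
$$\int\mathbb E_0\Big[\min\{1,e^{\Xi-1/2}\}\,1\{x_\alpha<Y_t\le x_\alpha+m_t\}\Big]d\nu.$$
Given $Y_t=y\ge0$, the event $\Xi\ge0$ has probability at least $1/2$. On $[x_\alpha,x_\alpha+1]$, the normal density is at least $e^{-x_\alpha^2-1}/\sqrt{2\pi}$. Hence the larger risk is at least
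$$\frac{e^{-3/2}}{4\sqrt{2\pi}}\,e^{-x_\alpha^2}\langle m\rangle\ge\frac{e^{-3/2}}{8\sqrt\pi}\,e^{-x_\alpha^2}\kappa\ge a_\alpha\kappa.\qquad∎$$

### 6.4 Proof of Theorem 3, Part (c)

The data will contain two rows of bits. One row has a prescribed checksum, and nothing in the data reveals which.

**Construction.** Let $p=\lfloor N/2\rfloor\ge2$, $\gamma=\min\{1,\sqrt{p/(8m)}\}$ and $n\ge2m$. Under a base distribution $\mu$, the following variables are independent:

- keys $B_1,B_2$, uniform modulo $p$;
- marks $\eta_t\sim\mathrm{Bernoulli}(\gamma)$, for $t\in[n]$;
- fair bits $X_{1t},X_{2t}$ and switches $\xi_t\sim\mathrm{Bernoulli}(2\alpha)$, for $t\in[n]$.

Datapoint $t$ is $(B_1,B_2,\eta_t,X_{1t},X_{2t},\xi_t)$, and $o_t$ hides its last three entries. The score is $S_t=\xi_t(X_{1t}+\eta_tX_{2t})$. For $r\in\{1,2\}$ and a residue $a$ modulo $p$, define
$$P_{r,a}=\mu\Big(\,\cdot\ \Big|\ B_r+\sum_s\eta_sX_{rs}\equiv a\Big),\qquad q_{r,a,t}=\eta_t\,1\Big\{B_r+\sum_{s\ne t}\eta_sX_{rs}+1\equiv a\Big\}.$$
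These $2p\le N$ distributions are exchangeable. Under $P_{r,a}$, the variables other than $B_r$ keep their joint distribution under $\mu$. Write $r'=3-r$.

**Oracle property.** Work under $P_{r,a}$. If $\eta_t=0$, the hidden entries are independent of $o_t$, the threshold is zero, and $S_t>0$ has conditional probability $\alpha$. If $\eta_t=1$, the checksum gives $q_{r,a,t}=X_{rt}$. Then $S_t>q_{r,a,t}$ exactly when $\xi_t=X_{r't}=1$, which again has conditional probability $\alpha$. So $q_{r,a}$ is an oracle.

**Influence.** For $s\ne t$, redrawing at $s$ leaves $S_t$ unchanged. It can change a threshold at $t$ only if $\eta_s=\eta_t=1$. In that case $o_s$ determines $X_{rs}$, so the thresholds of row $r$ do not change.

The key $B_{r'}$ is uniform and independent of all other variables. So for each $a'$, the event $\{\eta_s=\eta_t=q_{r',a',t}=1\}$ has probability $\gamma^2/p$, both for $Z$ and for $Z^s$. Each threshold at $t$ thus changes with probability at most $2\gamma^2/p$. Since a sign involves two thresholds, we may take $\rho=\min\{1,4\gamma^2/p\}$ off the diagonal. By (2),
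$$1/n_{\mathrm{eff}}\le1/n+4\gamma^2/p\le1/m.$$

**Risk.** For each $r$, the average of $P_{r,a}$ over $a$ is $\mu$. At a marked site, the oracle indicator under $P_{r,a}$ is $1-\xi_tX_{r't}$, whatever $a$ is. Average the risk over $a$ and add over $r$. By the triangle inequality, the result is at least
$$\mu(\eta_t=\xi_t=1,\ X_{1t}\ne X_{2t})=\gamma\alpha.$$
Some $P_{r,a}$ therefore gives risk at least $\gamma\alpha/2$. Since $p\ge2N/5$, this is at least $(\alpha/9)\min\{1,\sqrt{N/m}\}$. ∎

### 6.5 Proof of Theorem 5

We bound $\mathbb EW$ in (8). Put $f=c_j-(1-\alpha)$. Let $\sigma^1,\dots,\sigma^{N+1}$ be the families $\sigma_{jk}$ for $k\ne j$ and the constants $\pm1$. Then $W=\max_l\mu_l$, where $\mu_l=\langle f\sigma^l\rangle$.

For $\lambda>0$, let $w$ be the probability vector with $w_l\propto e^{\lambda\mu_l}$, and set $H_s=\sum_lw_l\sigma_s^l\in[-1,1]$. The entropy of $w$ is at most $\log(N+1)$, so
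$$W\le\sum_lw_l\mu_l+\frac{\log(N+1)}\lambda=\langle fH\rangle+\frac{\log(N+1)}\lambda.$$

By conditional independence, $\mathbb E[f_s(Z)H_s(Z^s)]\le\mathbb E\,|\mathbb E[f_s\mid o_s]|$. The derivative of $w$ in a direction $y$ has $\ell_1$ norm $\lambda\sum_lw_l|y_l-\sum_iw_iy_i|\le\lambda\|y\|_\infty$. Since $\sigma_s^l$ is the same at $Z$ and $Z^s$,
$$|H_s(Z)-H_s(Z^s)|\le\lambda\max_l|\mu_l(Z)-\mu_l(Z^s)|.$$
The expectation of the right side, averaged over $s$, is at most $2\lambda\delta$. Therefore
$$\mathbb EW\le\varepsilon_1(q_j)+\inf_{\lambda>0}\Big(2\lambda\delta+\frac{\log(N+1)}\lambda\Big)=\varepsilon_1(q_j)+\sqrt{8\delta\log(N+1)}.$$
Substituting in (8) proves (6). ∎

### 6.6 Proof of Proposition 6

Keep $j$ and $W$ from Section 6.2, and fix a dataset $z$ that satisfies the condition on atoms. Quantities are evaluated at $z$ unless indicated otherwise. Define
$$J=\{k:\langle|c_k-c_j|\rangle\le2W+4\delta_0\}.$$
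Let $\zeta_k$ be the $(1-\alpha+\delta_0)$-quantile of $S_t-q_{k,t}$ under $\nu$, and let $c_{k,t}^+=1\{S_t-q_{k,t}\le\zeta_k\}$.

Suppose $o_t(z')=o_t(z)$, and put $k=\hat\jmath(z')$. Each statistic $D$ differs by at most $2\delta_0$ between $z$ and $z'$. Thus $\max_lD_{kl}\le W+4\delta_0$, and (3) gives $k\in J$.

The distribution functions of $S-q_k$ at $z$ and $z'$ differ by at most $\delta_0$, so $\zeta(z')\le\zeta_k$. Hence $\pi_t(z')>0$ implies $S_t(z')\le q_{k,t}+\zeta_k$. The indicator $\bar c$ of $\bar T$ therefore satisfies
$$\pi_t\le\bar c_t\le\max_{k\in J}c_{k,t}^+.$$

For $k\in J$, the condition on atoms gives $\langle c_k^+\rangle\in[1-\alpha,1-\alpha+2\delta_0]$. Also $|\langle c_k\rangle-(1-\alpha)|\le3W+4\delta_0$. Since $c_k^+$ and $c_k$ are nested, $\langle|c_k^+-c_k|\rangle\le3W+6\delta_0$, and so $\langle|c_k^+-c_j|\rangle\le5W+10\delta_0$. With (8), we conclude that
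$$\langle|\bar c-c_j|\rangle\le\langle|\pi-c_j|\rangle+\sum_{k\in J}\langle|c_k^+-c_j|\rangle\le5(N+1)W+10N\delta_0.$$
Take expectations and add $\varepsilon_1(q_j)$. Sections 6.2 and 6.5 show that $\varepsilon_1(q_j)+5\,\mathbb EW\le B$, which completes the proof. ∎
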